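# Quantised Eclipses: The Sample Complexity of Every Pair of Disjoint Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantised random embedding allows exact classification of two disjoint convex sets only if their images remain disjoint. Cambareri, Xu and Jacques gave a sufficient embedding dimension for this, which is linear in the ambient dimension and quadratic in the ratio of the quantiser resolution $\delta$ to the separation $\sigma$ of the sets. We determine the smallest embedding dimension up to universal constants for each pair of closed convex sets, bounded or not, whose distance is attained. The result covers all failure probabilities up to $1/2$ when $\delta\ge\sigma$, and any fixed one when $\delta<\sigma$. It involves two Gaussian widths and the entropy of the region where the sets nearly touch. When this entropy is the governing term, we prove a sharp phase transition with its exact constant. All quantities are evaluated for two $\ell_2$-balls.

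## I. Introduction

A classifier that works on compressed data can be exact only if the compression never merges signals from different classes. We study this requirement for the *quantised random embedding*
$$
\mathsf A(x):=\mathcal Q_\delta(\Phi x+\xi),\qquad x\in\mathbb R^n. \tag{1}
$$
Here $\Phi\in\mathbb R^{m\times n}$ has independent $\mathcal N(0,1)$ entries, the dither $\xi$ is uniform on $[0,\delta]^m$ and independent of $\Phi$, and $\mathcal Q_\delta=\delta\lfloor\cdot/\delta\rfloor$ acts on each entry. Two signals with the same image are *consistent*. An *eclipse* of two classes is a consistent pair with one signal in each.

Cambareri, Xu and Jacques [1] asked for the smallest $m$ that makes eclipses of two convex classes rare, and proved an upper bound, recalled in Sec. II-A. In Sec. II-B we answer their question with matching upper and lower bounds, valid for each pair of classes individually. Sec. II-C locates the phase transition exactly when the classes have a wide region of near contact. Sec. II-D treats two balls.

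*Notation:* The Euclidean norm and closed unit ball are $\|\cdot\|$ and $\mathbb B$, and the rows of $\Phi$ are $\varphi_i$. The letters $g,h$ denote independent standard Gaussian vectors or scalars, and $\kappa_0:=\sqrt{\pi/2}$. For a set $\mathcal T$ we put
$$
w(\mathcal T):=\mathbb E\sup_{x\in\mathcal T}|\langle g,x\rangle|,\qquad \ell(\mathcal T):=\mathbb E\sup_{x\in\mathcal T}\langle g,x\rangle .
$$
The width $\ell$ is translation invariant, additive under Minkowski sums, and not increased by orthogonal projections. The least number of closed balls of radius $\rho$ covering $\mathcal T$ is $N(\mathcal T,\rho)$. Positive constants $C,c$ and those hidden in $\lesssim,\gtrsim,\simeq$ are universal, while $C_\alpha,c_\alpha$ depend only on $\alpha$. All may differ between occurrences.

*Relation to Prior Work:* The linear eclipse problem is due to Bandeira, Mixon and Recht [2], and its phase transition follows from [3]. For (1), separation also follows from bounds on the diameter of quantisation cells, a subject developed in [4]–[8]. The strongest such bound known to us is that of Chen and Yuan [8, Thm. 2]; see also [7]. Applied to the union $\mathcal K$ of two bounded classes with $\delta/\sigma$ large, it gives the sufficient condition
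$$
m\gtrsim\frac\delta\sigma\Big(\frac{w^2\big((\mathcal K-\mathcal K)\cap\frac32\rho\mathbb B\big)}{\sigma^2}+\log N(\mathcal K,\rho)\Big),\qquad \rho\simeq\frac{\sigma}{\sqrt{\log(\delta/\sigma)}}. \tag{2}
$$
A nearly linear dependence on $\delta/\sigma$ is therefore known to suffice. However, (2) counts the entropy of the whole classes, at a scale finer than $\sigma$, and it can exceed the true requirement by an unbounded factor. Coverings adapted to the relative position of two classes appear in [9], for random neural networks. The closest lower bounds concern distance preservation [10] and one-bit recovery [11]. We know of no earlier characterisation for quantised eclipses.

Several ideas in our proofs are borrowed. One upper bound refines the covering and margin argument of [5], [6], and the other estimates the *consistency margin* introduced in [1]. Lemma 5 is a variant of the Dvoretzky–Milman theorem, which was used for tessellation lower bounds in [10]. Our main lower bound compares (1) with a planted model, as is done in random constraint satisfaction [12]. It controls a partition function one constraint at a time, as in work on the perceptron [13]. The inverse Gaussian tail in our formula also occurs in the capacity of the negative perceptron [14].

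## II. The Sample Complexity of Quantised Separation

### A. The Problem and the Known Bound

Throughout, $\mathcal C_1,\mathcal C_2\subset\mathbb R^n$ are non-empty, disjoint, closed and convex, and $\mathcal C^-:=\mathcal C_1-\mathcal C_2$. As in [1], the separation $\sigma:=\min_{z\in\mathcal C^-}\|z\|$ is taken to be attained, which is automatic if one class is bounded. Let
$$
\mathcal S:=\{z/\|z\|:z\in\mathcal C^-\},\qquad w_\cap:=w(\mathcal S)\ge\kappa_0^{-1}.
$$
We write $\mathsf E$ for the event $\mathsf A(\mathcal C_1)\cap\mathsf A(\mathcal C_2)=\emptyset$. Its probability $p_\delta$ is non-decreasing in $m$.

**Problem 1** (Quantised Eclipse Problem, from [1])**.** *For $\eta\in(0,\frac12]$, determine $m^\star:=\min\{m\ge1:p_\delta\ge1-\eta\}$.*

**Proposition 1** (Prop. 2 in [1])**.** *Let $r_1,r_2$ be the Chebyshev radii of the classes and $r:=r_1+r_2$. Then $p_\delta\ge1-\eta$ whenever*
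$$
m\gtrsim\Big(w_\cap^2+n\frac{\delta^2}{\sigma^2}\Big)\Big(1+\log\big(1+\tfrac{rm}{\delta n}\big)+w_\cap^{-2}\log\tfrac1\eta\Big). \tag{3}
$$

### B. Matching Upper and Lower Bounds

Set $\lambda:=\delta/\sigma$, $\Gamma:=e^{\lambda^2/2}$ and $t:=\log\frac1\eta$. For $s\ge1$, consider the close pairs and their midpoints,
$$
\mathcal P_s:=\{(x_1,x_2)\in\mathcal C_1\times\mathcal C_2:\|x_1-x_2\|\le s\sigma\},\qquad
\mathcal M_s:=\{\tfrac{x_1+x_2}2:(x_1,x_2)\in\mathcal P_s\}.
$$
Besides $w_\cap$, the answer depends on the *contact entropy* $H\in[0,\infty]$ and the *cap width* $w_\delta$:
$$
H:=\log N(\mathcal M_2,\sigma),\qquad w_\delta:=\frac\lambda\sigma\,\ell(\mathcal D),\qquad \mathcal D:=\mathcal C^-\cap\sigma(1+\lambda^{-2})\mathbb B .
$$
The first counts the places where the classes come close. The second measures the differences of nearly minimal length. Both are unchanged when the classes and $\delta$ are scaled together, so **all lemmata and proofs take $\sigma=1$ and $\delta=\lambda$.**

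We need four lemmata, all proved in the Appendix. They use the auxiliary local dimension
$$
d:=1+\omega^2,\qquad \omega:=\sup\big\{\ell\big(\mathcal C_j\cap(x_j+\mathbb B)\big):(x_1,x_2)\in\mathcal P_2,\ j\in\{1,2\}\big\}.
$$
The first lemma collects consequences of convexity.

**Lemma 1.**

*(a) For $s\ge1$, $\ell(\mathcal C^-\cap s\mathbb B)\le sw_\cap$. For $(x_1,x_2)\in\mathcal P_s$ and $u>0$, $\ell(\mathcal C_j\cap(x_j+u\mathbb B))\le(s+u)w_\cap$. In particular $d\lesssim w_\cap^2$, and $w_\delta\le2\lambda w_\cap$ if $\lambda\ge1$.*

*(b) For $s\ge1$, $N(\mathcal M_{2s},2s)\le e^H$.*

*(c) For $R\ge1$, $H\le\log N(\mathcal M_2,R)+Cd\log(2R)$.*

*(d) We have $w_\cap\le2\ell(\mathcal C^-\cap2\mathbb B)+3$ and $w_\cap^2\lesssim d+H$.*

The second gives two ways of excluding eclipses. Its part (a) ignores the dither, and is relevant because a consistent pair satisfies $\|\Phi(x_1-x_2)\|_\infty<\delta$.

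**Lemma 2.**

*(a) If $\lambda\ge1$, then*
$$
\mathbb P\big[\exists z\in\mathcal C^-:\|\Phi z\|_\infty<\lambda\big]\le4\exp\Big(Cw_\delta^2-\frac{cm}{\lambda\Gamma}\Big).
$$
*(b) If $\alpha\in(0,\frac1{10}]$ and $\lambda\ge C_\alpha$, then*
$$
1-p_\delta\le\exp\Big(H+C_\alpha w_\cap^2-(\kappa_0^{-1}-3\alpha)\frac m\lambda\Big).
$$

The third gives the simpler lower bounds.

**Lemma 3.** *For every $\lambda>0$, $m^\star\gtrsim w_\cap^2$. For $\lambda\ge1$, also $m^\star\gtrsim\lambda(d+t)$.*

The fourth is the main step. It shows that eclipses persist until one of the two bounds of Lemma 2 takes effect.

**Lemma 4.** *Let $\alpha\in(0,\frac1{10}]$, $\lambda\ge C_\alpha$, $H\ge C_\alpha d$ and $m\le(1-5\alpha)\kappa_0\lambda H$.*

*(a) We have $1-p_\delta\ge(1-\alpha)^2\exp(-Cm/(\lambda\Gamma))$.*

*(b) If moreover $m\le c_\alpha\lambda\Gamma(1+w_\delta^2)$, then $p_\delta\le3\alpha$.*

Together they give our main result.

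**Proposition 2.** *Let $\eta\in(0,\frac12]$. If $\delta\ge\sigma$, then*
$$
\boxed{\;m^\star\simeq\frac\delta\sigma\,\min\Big\{w_\cap^2+H+\log\tfrac1\eta,\ \ e^{\delta^2/2\sigma^2}\big(w_\delta^2+\log\tfrac1\eta\big)\Big\}.\;} \tag{4}
$$
*If $\delta\le\sigma$, then $w_\cap^2\lesssim m^\star\lesssim w_\cap^2+\log\frac1\eta$.*

*Proof.* Since $t\ge\log2$, additive constants can be absorbed into $t$.

Let $\lambda\le1$. The difference $z$ of a consistent pair then satisfies $\|\Phi z\|_\infty<1$. We apply Lemma 2(a) at resolution $1$, where the cap width is at most $2w_\cap$, and obtain $m^\star\lesssim w_\cap^2+t$. Lemma 3 gives the lower bound.

Now let $\lambda\ge1$ and call $\Lambda$ the minimum in (4). Fix $\alpha=\frac1{10}$, and let $C_0$ exceed the constants $C_\alpha$ of Lemmata 2 and 4.

For the upper bound, Lemma 2(a) gives $m^\star\lesssim\lambda\Gamma(w_\delta^2+t)$. If $\lambda\le C_0$, this quantity is $\lesssim w_\cap^2+t$ by Lemma 1(a). If $\lambda>C_0$, Lemma 2(b) gives $m^\star\lesssim\lambda(w_\cap^2+H+t)$. In both cases $m^\star\lesssim\lambda\Lambda$.

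For the lower bound there are three cases. If $\lambda\le C_0$, then $\lambda\Lambda\lesssim w_\cap^2+t$ and Lemma 3 suffices. If $H\le C_0d$, then $\Lambda\lesssim d+t$ by Lemma 1(d), and Lemma 3 suffices again. Otherwise $w_\cap^2\lesssim H$, so
$$
\Lambda\lesssim t+\min\{H,\Gamma w_\delta^2\}+\min\{H,\Gamma t\}.
$$
Lemma 3 gives $m^\star\gtrsim\lambda t$. For $m\le c\lambda\min\{H,\Gamma w_\delta^2\}$, Lemma 4(b) gives $p_\delta\le0.3<1-\eta$. For $m\le c\lambda\min\{H,\Gamma t\}$, Lemma 4(a) gives $1-p_\delta\ge0.81\sqrt\eta>\eta$. Hence $m^\star\gtrsim\lambda\Lambda$. ∎

To compare this with (3), let $r_0:=\min\{r_1,r_2\}$. The set $\mathcal M_2$ lies within distance $\sigma$ of each class, so Lemma 1(a,c) gives $H\lesssim w_\cap^2\log(2+r_0/\sigma)$. Therefore, for every $\delta>0$,
$$
m^\star\lesssim\Big(1+\frac\delta\sigma\Big)\Big(w_\cap^2\log\big(2+\tfrac{r_0}\sigma\big)+\log\tfrac1\eta\Big). \tag{5}
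$$
This bound is free of $n$, linear in $\delta/\sigma$, and involves only the smaller radius. Prop. 2 also confirms the suggestion in [1] that the divergence of (3) as $\delta\to0$ is an artefact: the rate of the linear problem holds for all $\delta\le\sigma$.

The second term in (4) is always finite, and it takes over for very long classes. For example, two parallel affine subspaces of dimension $k\ge1$ have $H=\infty$ and $w_\delta^2\simeq k$ when $\lambda\ge1$. Thus $m^\star\simeq\lambda e^{\lambda^2/2}(k+t)$, whereas (2) and (3) give no finite bound.

### C. A Sharp Phase Transition

When the entropy governs (4), the lemmata also identify the constant.

**Proposition 3.** *Consider a sequence of instances with $\delta\ge\sigma$, in arbitrary dimensions, such that $w_\cap^2=o(H)$ and $H=o\big(e^{\delta^2/2\sigma^2}(1+w_\delta^2)\big)$. For each fixed $\varepsilon\in(0,1)$,*
$$
p_\delta\to\begin{cases}1&\text{if }\ m\ge(1+\varepsilon)\sqrt{\frac\pi2}\,\frac\delta\sigma H,\\[4pt] 0&\text{if }\ m\le(1-\varepsilon)\sqrt{\frac\pi2}\,\frac\delta\sigma H.\end{cases}
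$$

*Proof.* Since $w_\cap\ge\kappa_0^{-1}$ and $w_\delta\le2\lambda w_\cap$, the hypotheses force $H\to\infty$ and $\lambda\to\infty$. Also $H/d\to\infty$ by Lemma 1(a). The first claim follows from Lemma 2(b), with $\alpha$ so small that $(1+\varepsilon)(1-3\alpha\kappa_0)>1$. For the second, fix any $\alpha\le\varepsilon/10$. Lemma 4(b) eventually applies and gives $p_\delta\le3\alpha$. ∎

### D. Application to Two $\ell_2$-Balls

Let the classes be balls of radii $r_1,r_2$ in dimension $n\ge2$, with $\sigma=1\le\lambda$. Then $\mathcal C^-=(1+r)\nu+r\mathbb B$ for a unit vector $\nu$. A point $(1+\zeta)\nu+v$ with $v\perp\nu$ lies in $\mathcal C^-\cap(1+u)\mathbb B$ exactly when
$$
\|v\|^2\le\min\{2r\zeta-\zeta^2,\ (1+u)^2-(1+\zeta)^2\}.
$$
For $0<u\le1$, the largest such $\|v\|^2$ is of order $\min\{r^2,ru,u\}$, and this order is reached at $\zeta=\min\{r,u/2\}$. Taking $u=1$ with Lemma 1(a,d), and then $u=\lambda^{-2}$, gives
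$$
w_\cap^2\simeq1+n\min\{r^2,1\},\qquad 1+w_\delta^2\simeq1+n\min\{\lambda^2r^2,r,1\}.
$$

If $r_0\le1$, then $H\lesssim w_\cap^2$. If $r_0\ge1$, the midpoints of the pairs with difference $2\nu$ fill an $(n-1)$-dimensional ball of radius $\sqrt{r_0-1/4}$. Moreover, $\mathcal M_2$ lies in a cylinder of height $1$ and radius $\sqrt{2r_0}+1$. Volume comparison then gives $H=\frac{n-1}2\log r_0+O(n)$. Restoring the scale, (4) becomes
$$
m^\star\simeq\begin{cases}\frac\delta\sigma\big(n\min\{\frac{r^2}{\sigma^2},1\}+t\big),& r_0\le\sigma,\\[4pt]
\frac\delta\sigma\min\big\{n\log\frac{2r_0}\sigma+t,\ e^{\delta^2/2\sigma^2}(n+t)\big\},& r_0\ge\sigma.\end{cases}
$$
Small balls can thus be separated with $m\ll n$ even when $\delta\gg\sigma$, where (3) requires $m\gtrsim n\delta^2/\sigma^2$. If $r_0/\sigma\to\infty$ and $\log(r_0/\sigma)=o(e^{\delta^2/2\sigma^2})$, Prop. 3 places the transition at
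$$
m=(1+o(1))\sqrt{\tfrac\pi8}\;\frac\delta\sigma\,(n-1)\log\frac{r_0}\sigma .
$$

## III. Conclusion

At fixed failure probability, quantisation changes the required dimension by at most a constant factor when $\delta\le\sigma$. For coarser quantisers, (4) gives that dimension for each pair of convex classes. Two questions remain open here. One is the exact constant outside the regime of Prop. 3. The other is the optimal dependence on $\eta$ when $\delta\ll\sigma$ and $\log\frac1\eta\gg w_\cap^2$.

## IV. Appendix

Fix a closest pair $(\bar x_1,\bar x_2)$. Let $\nu:=\bar x_1-\bar x_2$, a unit vector, and let $\Pi$ be the orthogonal projector onto $\nu^\perp$. The standard Gaussian vector $\gamma:=\Phi\nu$ is independent of $\Phi\Pi$.

By convexity, $\langle\nu,z\rangle\ge1$ on $\mathcal C^-$. Hence, for $\lambda\ge1$,
$$
0\le\langle\nu,z-\nu\rangle\le\lambda^{-2},\qquad\|\Pi z\|\le\sqrt3/\lambda\qquad(z\in\mathcal D). \tag{6}
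$$
Likewise, for $(x_1,x_2)\in\mathcal P_2$, the numbers $\langle\nu,x_1-\bar x_1\rangle$ and $\langle\nu,\bar x_2-x_2\rangle$ are non-negative with sum at most $1$.

We use the following standard facts; see [17], [18] for the first three. Here $G$ is a standard Gaussian matrix with $k$ rows.

* **Concentration.** If $F$ is $K$-Lipschitz, then $\mathbb P[F(g)\ge\mathbb EF(g)+u]\le e^{-u^2/2K^2}$ for $u\ge0$. For $M$ such functions, $\mathbb E\max_jF_j\le\max_j\mathbb EF_j+K\sqrt{2\log M}$.
* **Sudakov's inequality.** $\log N(\mathcal T,\rho)\lesssim\ell(\mathcal T)^2/\rho^2$.
* **The Chevet–Gordon inequality.** If $\mathcal T\subset\rho\mathbb B$, then $\mathbb E\sup_{x\in\mathcal T}\|Gx\|\le\ell(\mathcal T)+\rho\sqrt k$.
* **Gordon's min-max theorem** ([15]; [16, Thm. II.1(i)]). For compact sets $\mathcal X,\mathcal Y$, a continuous function $\psi$, $u\in\mathbb R$ and independent standard Gaussian vectors $g',g''$,
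$$
\mathbb P\Big[\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\,\langle y,Gx\rangle+\psi(x,y)<u\Big]\le2\,\mathbb P\Big[\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\,\|x\|\langle g',y\rangle+\|y\|\langle g'',x\rangle+\psi(x,y)\le u\Big]. \tag{7}
$$

We call the min-max on the right the *auxiliary value*. Inequality (7) persists if one variable is replaced by its image under $\Pi$ in the Gaussian terms only. To see this, use the invertible map $\Pi+\epsilon\nu\nu^\top$ and let $\epsilon\to0$.

### A. Proof of Lemma 1

(a) On $\mathcal C^-\cap s\mathbb B$ we have $\langle g,z\rangle\le s\sup_{v\in\mathcal S}|\langle g,v\rangle|$. The set $\mathcal C_j\cap(x_j+u\mathbb B)$ lies in a translate of $\pm(\mathcal C^-\cap(s+u)\mathbb B)$. The claims follow.

(b) The homothety with centre $(\bar x_1,\bar x_2)$ and ratio $1/(2s-1)$ maps $\mathcal P_{2s}$ into $\mathcal P_2$.

(c) By convexity, $\ell(\mathcal C_j\cap(x_j+u\mathbb B))\le u\omega$ for $u\ge1$ and $(x_1,x_2)\in\mathcal P_2$. Let $\rho\ge1$. If two pairs of $\mathcal P_2$ have midpoints in one ball of radius $2\rho$, their corresponding components are within $4\rho+2\le6\rho$ of each other. The part of $\mathcal M_2$ in this ball therefore has $\ell\le6\rho\omega$. Sudakov's inequality gives
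$$
\log N(\mathcal M_2,\rho)\le\log N(\mathcal M_2,2\rho)+C\omega^2,
$$
and we iterate over $\rho=1,2,4,\dots$

(d) For $z\in\mathcal C^-$, the point $z/\|z\|+(1-1/\|z\|)\nu$ lies in $\mathcal C^-\cap2\mathbb B$. Thus $\ell(\mathcal S)\le\ell(\mathcal C^-\cap2\mathbb B)+1$. Since $\nu\in\mathcal S$, we also have $w_\cap\le w(\mathcal S-\nu)+1\le2\ell(\mathcal S)+1$. This proves the first claim.

For the second, assume $H<\infty$ and split $\mathcal P_2$ into $e^H$ groups, each with its midpoints in a unit ball. Components within a group differ by at most $4$, so the differences $x_1-x_2$ of a group form a subset of $2\mathbb B$ with $\ell\le8\omega$. Concentration gives $\ell(\mathcal C^-\cap2\mathbb B)\le8\omega+2\sqrt{2H}$. ∎

### B. Proof of Lemma 2

(a) Condition on $\gamma$, and put $I:=\{i:\gamma_i\ge\lambda+\lambda^{-1}\}$ and $\zeta(z):=\langle\nu,z\rangle-1\ge0$. If $z\in\mathcal C^-$ and $\|\Phi z\|_\infty<\lambda$, then
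$$
(\Phi\Pi z)_i+\lambda^{-1}+\lambda\zeta(z)<0\qquad\text{for all }i\in I.
$$
We apply (7) with $u=0$ and $\psi=\lambda^{-1}+\lambda\zeta(z)$. The maximum is over probability vectors $y$ on $I$, and the minimum is over compact sets increasing to $\mathcal C^-$.

Let $h$ be the Gaussian vector paired with $y$, and let $k$ count the $i\in I$ with $h_i\ge1$. If $k\ge1$, take $y$ uniform on these indices. The auxiliary objective is then at least
$$
\phi(z)+\frac{\langle g,\Pi z\rangle}{\sqrt k},\qquad\phi(z):=\|\Pi z\|+\lambda^{-1}+\lambda\zeta(z).
$$
The point $z':=\nu+(z-\nu)/(2\lambda\phi(z))$ lies in $\mathcal C^-$, since $2\lambda\phi(z)\ge2$. It satisfies $\zeta(z')\le\frac1{2\lambda^2}$ and $\|\Pi z'\|\le\frac1{2\lambda}$, so $z'\in\mathcal D$. Consequently
$$
-\langle g,\Pi z\rangle\le2\phi(z)X,\qquad X:=\lambda\sup_{z'\in\mathcal D}\langle-g,\Pi z'\rangle .
$$
The auxiliary value is thus positive when $k>4X^2$. The probability in (a) is therefore at most $2\mathbb P[k\le4X^2]$, a bound which also covers $I=\emptyset$.

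Now $\mathbb EX\le w_\delta$, and $X$ is $\sqrt3$-Lipschitz by (6). Unconditionally, $k$ is binomial with mean $\mu\simeq m/(\lambda\Gamma)$. If $\mu\ge32w_\delta^2$, then
$$
\mathbb P[k\le4X^2]\le\mathbb P[k\le\mu/2]+\mathbb P[X\ge\sqrt{\mu/8}]\le2e^{-c\mu}.
$$
For smaller $\mu$ the claim is trivial.

(b) Assume $H<\infty$. We may also assume $\vartheta:=(\kappa_0^{-1}-3\alpha)m/\lambda\ge1$, since otherwise the claim is trivial.

*Distant pairs.* A consistent pair at distance at least $\alpha\lambda$ yields $v\in\mathcal S$ with $\|\Phi v\|_\infty<1/\alpha$. Apply (7) to the closure of $\mathcal S$ and the unit $\ell_1$-ball, with $\psi=0$ and $u=1/\alpha$. Take $y$ uniform on the $k$ indices where $h_i\ge1+1/\alpha$. As in (a), such a pair exists with probability at most
$$
2\mathbb P\big[k\le\sup\nolimits_{v\in\mathcal S}\langle g,v\rangle^2\big]\le4\exp(Cw_\cap^2-c_\alpha m)\le4\exp(Cw_\cap^2-\vartheta),
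$$
where the last step uses $\lambda\ge C_\alpha$.

*Grouping the other pairs.* Fix $s\in\{1,2,4,\dots\}$ with $s\le\alpha\lambda$, and consider the pairs at distance in $[s,2s]$. By Lemma 1(b), they split into at most $e^H$ groups within which corresponding components differ by at most $6s$. In a group, each component ranges over a set with $\ell\le8sw_\cap$, by Lemma 1(a). Put $\epsilon:=\alpha^2/24$. Sudakov's inequality refines the partition into at most $\exp(H+C_\alpha w_\cap^2)$ groups within which components differ by at most $\epsilon s$.

*One group.* Fix a pair $(x_1,x_2)$ of the group, and let $v$ be the unit vector along $x_1-x_2$. Let $\theta_i$ be the distance from $\langle\varphi_i,\frac{x_1+x_2}2\rangle+\xi_i$ to $\lambda\mathbb Z$. The $\theta_i$ are independent, uniform on $[0,\lambda/2]$, and independent of $\Phi$. Define
$$
I:=\big\{i:\ |\langle\varphi_i,v\rangle|\le\tfrac1\alpha,\ \ \theta_i\le\tfrac s2(|\langle\varphi_i,v\rangle|-\alpha)\big\},\qquad k:=|I|.
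$$
Since $s\le\alpha\lambda$, each row belongs to $I$ with probability
$$
q=\frac s\lambda\,\mathbb E\big[(|g|-\alpha)_+1_{\{|g|\le1/\alpha\}}\big]\ge\frac s\lambda(\kappa_0^{-1}-2\alpha).
$$
For $i\in I$, a quantiser threshold lies between the dithered measurements of $x_1$ and $x_2$, at distance at least $\alpha s/2$ from both. A consistent pair $(x_1+u_1,x_2+u_2)$ must therefore satisfy
$$
\max_j\|\Phi_Iu_j\|\ge\alpha s\sqrt k/4, \tag{8}
$$
where $\Phi_I$ consists of the rows in $I$.

Given $\theta$ and $\Phi v$, the restriction of $\Phi_I$ to $v^\perp$ is standard Gaussian. Each $u_j$ lies in $(\mathcal C_j-x_j)\cap\epsilon s\mathbb B$, which has $\ell\le3sw_\cap$. We treat the component along $v$ directly, and the rest by the Chevet–Gordon inequality and concentration. With conditional probability at least $1-2e^{-k/2\alpha^2}$, all such $u_j$ satisfy
$$
\|\Phi_Iu_j\|\le\frac{\epsilon s\sqrt k}\alpha+3sw_\cap+\epsilon s\sqrt k+\frac{\epsilon s\sqrt k}\alpha\le\frac{\alpha s\sqrt k}8+3sw_\cap .
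$$
This contradicts (8) when $k>k_0:=(24w_\cap/\alpha)^2$. So, for any $k$, the group contains a consistent pair with conditional probability at most $2e^{(k_0-k)/2\alpha^2}$. Since $k$ is binomial and $e^{-1/2\alpha^2}\le\alpha$,
$$
\mathbb Ee^{-k/2\alpha^2}\le e^{-(1-\alpha)mq}\le e^{-s\vartheta}.
$$
We sum over the groups and over $s$, using $\sum_se^{-s\vartheta}\le2e^{-\vartheta}$, and add the bound for distant pairs. Constant factors are absorbed into $\exp(C_\alpha w_\cap^2)$. ∎

### C. A Correction Lemma and the Proof of Lemma 3

The next lemma lets us move a signal so as to correct some measurements while respecting prescribed margins in the others.

**Lemma 5.** *Let $\mathcal W$ be compact and convex with $\ell(\Pi\mathcal W)\ge\beta>0$. Suppose $|\langle\nu,v\rangle|\le\rho_1$ and $\|\Pi v\|\le\rho_2$ on $\mathcal W$. Fix $\gamma$ and $b\in[0,\infty)^m$ such that*
$$
\sum_i\mathbb E_h\big(\rho_1|\gamma_i|+\rho_2|h|-b_i\big)_+^2\le\beta^2/4. \tag{9}
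$$
*Then, with probability at least $1-2e^{-\beta^2/64\rho_2^2}$ over $\Phi\Pi$, every $y\in\mathbb R^m$ with $\|y\|\le\beta/4$ admits $v\in\mathcal W$ such that*
$$
|(\Phi v)_i-y_i|\le b_i\quad\text{for all }i. \tag{10}
$$

*Proof.* The claim is that the compact convex set $\Phi\mathcal W+\prod_i[-b_i,b_i]$ contains $\frac\beta4\mathbb B$. In terms of support functions, this reads
$$
\min_{\|u\|=1}\max_{v\in\mathcal W}\ \langle u,\Phi\Pi v\rangle+\langle u,\gamma\rangle\langle\nu,v\rangle+\sum_ib_i|u_i|\ \ge\ \beta/4 .
$$
The auxiliary value in (7) is at least
$$
\max_{v\in\mathcal W}\langle g,\Pi v\rangle-\Big(\sum_i(\rho_1|\gamma_i|+\rho_2|h_i|-b_i)_+^2\Big)^{1/2}.
$$
This function of $(g,h)$ is $\sqrt2\rho_2$-Lipschitz and has mean at least $\beta/2$. Concentration concludes the proof. ∎

After exchanging the classes if necessary, we fix for the rest of the paper a pair $(x_1^\circ,x_2^\circ)\in\mathcal P_2$ such that $\mathcal T:=\mathcal C_1\cap(x_1^\circ+\mathbb B)$ has $\ell(\mathcal T)\ge\omega/2$. Then
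$$
\ell(\Pi\mathcal T)\ge\omega/2-1\ge\sqrt d/4\qquad\text{if }d\ge25. \tag{11}
$$

*Proof of Lemma 3.* Since $m^\star\ge1$, for the first claim we may assume that $w_\cap$ exceeds a large constant. Lemma 1(d) then provides a polytope $\mathcal W\subset\mathcal C^-\cap2\mathbb B$ with $\ell(\Pi\mathcal W)\ge w_\cap/4$. With $b=0$ and $\rho_1=\rho_2=2$, the left side of (9) has mean at most $16m$. If $m\le cw_\cap^2$, Markov's inequality and Lemma 5 give $0\in\Phi\mathcal W$ with probability at least $3/4$. This produces an eclipse.

Let $\lambda\ge1$. The closest pair is consistent with probability
$$
\big(\mathbb E(1-|g|/\lambda)_+\big)^m\ge\big(1-\tfrac1{\kappa_0\lambda}\big)^m\ge e^{-2m/\lambda}.
$$
Hence $m^\star\ge\lambda t/2$, and it remains to show $m^\star\gtrsim\lambda d$ for large $d$.

Take $\mathcal W:=\mathcal T-x_2^\circ\subset3\mathbb B$, and let $b_i$ be half the distance from $\langle\varphi_i,x_2^\circ\rangle+\xi_i$ to $\lambda\mathbb Z$. These margins are uniform on $[0,\lambda/4]$ and independent of $\Phi$. With $\rho_1=\rho_2=3$, the left side of (9) thus has mean $\lesssim m/\lambda$. If $m\le c\lambda d$, then (11), Markov's inequality and Lemma 5 give (10) with $y=0$, with probability at least $3/4$. The pair $(x_2^\circ+v,x_2^\circ)\in\mathcal C_1\times\mathcal C_2$ is then consistent. ∎

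### D. Proof of Lemma 4

We first find a difference whose image fits inside a quantisation cell. We then use the contact entropy to move the corresponding pair into such a cell. For $\lambda\ge2$, define
$$
a_i:=\min\{|\gamma_i|+\alpha,\ \lambda-\lambda^{-1}\},\qquad
\mathsf F:=\{\exists z\in\mathcal C^-:|(\Phi z)_i|\le a_i\text{ for all }i\}.
$$
The choice $z=\nu$ shows that $\mathsf F$ contains $\mathsf F_0:=\{\|\gamma\|_\infty\le\lambda-\lambda^{-1}\}$. The Gaussian tail bound gives
$$
\mathbb P[\mathsf F_0]\ge\exp\big(-Cm/(\lambda\Gamma)\big). \tag{12}
$$

**Lemma 6.** *If $\lambda\ge C_\alpha$ and $m\le c_\alpha\lambda\Gamma(1+w_\delta^2)$, then $\mathbb P[\mathsf F]\ge1-\alpha$.*

*Proof.* If $w_\delta\le C_\alpha$, this follows from (12). Otherwise, by (6), there is a polytope $\mathcal D'\subset\mathcal D$ with $\ell(\Pi\mathcal D')\ge w_\delta/(2\lambda)$. We use Lemma 5 with
$$
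\mathcal W=\tfrac\alpha4(\mathcal D'-\nu),\qquad\rho_1=\lambda^{-2},\qquad\rho_2=\tfrac\alpha{2\lambda},\qquad\beta=\tfrac{\alpha w_\delta}{8\lambda},
$$
and with $b_i=(a_i-|\gamma_i|)_+$ and $y_i=-\operatorname{sign}(\gamma_i)(|\gamma_i|-a_i)_+$. If $v$ satisfies (10), then $z=\nu+v\in\mathcal C^-$ realises $\mathsf F$.

Both $\|y\|^2$ and the left side of (9) are at most
$$
\Delta:=\sum_i\mathbb E_h\big((1+\lambda^{-2})|\gamma_i|+\rho_2|h|-a_i\big)_+^2 .
$$
For $u>0$ and $s\ge(s_1^2+s_2^2)^{1/2}$, summing over the four signs of $(g,h)$ gives
$$
\mathbb E(s_1|g|+s_2|h|-u)_+^2\le4\,\mathbb E(sg-u)_+^2\le4s^2(s/u)^3e^{-u^2/2s^2}.
$$
We apply this with $s_2=\rho_2$ to the two branches of $a_i$.

* For $a_i=|\gamma_i|+\alpha$, take $s_1=\lambda^{-2}$, $s=\alpha/\lambda$ and $u=\alpha$. Then $u/s=\lambda$.
* For $a_i=\lambda-\lambda^{-1}$, take $s_1=1+\lambda^{-2}$, $s^2=1+4\lambda^{-2}$ and $u=\lambda-\lambda^{-1}$. Then $u/s\ge\lambda-3/\lambda$.

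Hence $\mathbb E\Delta\lesssim m/(\lambda^3\Gamma)\lesssim c_\alpha w_\delta^2/\lambda^2$. For small $c_\alpha$, we have $\Delta\le\beta^2/16$ with probability at least $1-\alpha/2$. The conclusion of Lemma 5 then fails with probability at most $2e^{-w_\delta^2/1024}\le\alpha/2$. ∎

*Proof of Lemma 4.* If $H=\infty$, replace it by a finite number satisfying the hypotheses. This is harmless, because Lemma 1(c) remains true and is the only property of $H$ that we use. Put $L:=H/d\ge C_\alpha$.

**Step 1: conditioning on $\gamma$.** Let $J_i:=\log\frac\lambda{\lambda-a_i}$ and $S_i:=J_1+\dots+J_i$, and define
$$
\mathsf R:=\Big\{S_m\le(1-\alpha)H,\quad\sum_ie^{\gamma_i^2/4}\le\lambda L^2d\Big\}.
$$
We have $J_i\le a_i/\lambda+a_i^2/\lambda^2$ when $a_i\le\lambda/2$, and always $0\le J_i\le2\log\lambda$. For $\lambda\ge C_\alpha$, it follows that
$$
\mathbb EJ_i\le(\kappa_0^{-1}+2\alpha)/\lambda,\qquad\mathbb EJ_i^2\le4/\lambda^2 .
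$$
So $S_m$ has mean at most $(1-2\alpha)H$ and variance at most $6H$. Also $\mathbb E\sum_ie^{\gamma_i^2/4}=\sqrt2m\le2\lambda Ld$. The inequalities of Chebyshev and Markov give $\mathbb P[\mathsf R]\ge1-\alpha$.

We shall prove that
$$
\mathbb P[\mathsf E\cap\mathsf F\mid\gamma]\le\alpha\qquad\text{on }\mathsf R. \tag{13}
$$
Part (b) follows at once from (13) and Lemma 6. For (a), note that $\mathsf R$ and $\mathsf F_0$ are both decreasing in the independent variables $|\gamma_i|$. By Harris' inequality [18] they are positively correlated, so
$$
1-p_\delta\ge(1-\alpha)\mathbb P[\mathsf R\cap\mathsf F_0]\ge(1-\alpha)^2\mathbb P[\mathsf F_0],
$$
and (12) applies.

From now on $\gamma$ is fixed in $\mathsf R$, and all probabilities are conditional on it. With $A_i:=1+|\gamma_i|$,
$$
a_i\le A_i,\qquad\lambda-a_i\ge\frac\lambda{4A_i^2},\qquad\sum_iA_i^5e^{A_i^2/16}\lesssim\lambda L^2d. \tag{14}
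$$
The middle bound is clear if $a_i\le\lambda/2$. Otherwise it follows from $\lambda<2A_i$ and $\lambda-a_i\ge1/\lambda$.

**Step 2: candidate pairs.** Set
$$
T:=1+dL^{-7},\qquad\epsilon:=\begin{cases}L^{-3},&d\ge L^7,\\ L^{-10},&d<L^7.\end{cases}
$$
By Lemma 1(c), $\log N(\mathcal M_2,L^{51})\ge(1-\alpha/2)H$. So there are $K\ge e^{(1-\alpha/2)H}$ pairs $(x_1^k,x_2^k)\in\mathcal P_2$ whose midpoints are more than $L^{51}$ apart. Each $x_2^k$ is within distance $1$ of its midpoint, and the numbers $\langle\nu,x_2^k\rangle$ lie in an interval of length $1$. Thus
$$
\epsilon\,\|\Pi(x_2^k-x_2^l)\|\ge\epsilon(L^{51}-3)\ge L^{40}\qquad(k\ne l). \tag{15}
$$

On $\mathsf F$, let $(q_1,q_2)\in\mathcal C_1\times\mathcal C_2$ be the pair of least norm whose difference realises $\mathsf F$. Off $\mathsf F$, let it be $(\bar x_1,\bar x_2)$. It depends on $\Phi$ alone. For $k\le K$ and $x\in\mathcal T$, convexity gives
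$$
\hat x_1:=(1-2\epsilon)q_1+\epsilon x_1^k+\epsilon x\in\mathcal C_1,\qquad
\hat x_2:=(1-2\epsilon)q_2+\epsilon x_2^k+\epsilon x_2^\circ\in\mathcal C_2 .
$$
Their difference is $(1-2\epsilon)(q_1-q_2)+v$, where $v$ ranges over
$$
\mathcal W_k:=\epsilon(x_1^k-x_2^k+\mathcal T-x_2^\circ)\subset5\epsilon\mathbb B .
$$

Put $s:=(1-2\epsilon)\Phi(q_1-q_2)$, so that $|s_i|<a_i$ on $\mathsf F$. Let $\theta_i^k\in[-\frac\lambda2,\frac\lambda2)$ be the offset of $\langle\varphi_i,\hat x_2\rangle+s_i/2+\xi_i$ from the centre of its quantisation interval. Then
$$
\theta_i^k\equiv\xi_i'+\epsilon\langle\varphi_i,x_2^k\rangle\pmod\lambda, \tag{16}
$$
where $\xi'$ is $\xi$ shifted modulo $\lambda$ by a function of $\Phi$ that does not depend on $k$. Hence $\xi'$ is uniform and independent of $\Phi$, and the pairs $(\varphi_i,\xi_i')$ are independent.

For a given $k$, define
$$
b_i:=\big(\tfrac{\lambda-a_i}2-|\theta_i^k|\big)_+,\qquad y_i:=-s_i1_{\{b_i=0\}}.
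$$
*On $\mathsf F$, any $v\in\mathcal W_k$ satisfying (10) produces an eclipse.* Indeed, relative to the centre of the above interval, the $i$th dithered measurements of $\hat x_1$ and $\hat x_2$ are $\theta_i^k+s_i/2+(\Phi v)_i$ and $\theta_i^k-s_i/2$. If $b_i>0$, both have modulus less than $\lambda/2$. If $b_i=0$, they are equal.

**Step 3: the planted laws.** The function
$$
f_i(\theta):=\epsilon^3+(1-\epsilon^3)\frac\lambda{\lambda-a_i}1_{\{|\theta|<(\lambda-a_i)/2\}}
$$
has mean $1$ on $[-\frac\lambda2,\frac\lambda2)$ and takes values in $[\epsilon^3,e^{J_i}]$. Let $\mathbb P_k$ have density $\prod_if_i(\theta_i^k)$ with respect to $\mathbb P$.

Under $\mathbb P$, the vector $\theta^k$ is uniform and independent of $\Phi$. So under $\mathbb P_k$ the matrix $\Phi\Pi$ keeps its law, and the $b_i$ are independent of it and of each other. Each $b_i$ has an atom of mass $\epsilon^3a_i/\lambda$ at $0$. On $(0,\infty)$ its density is at most $2/(\lambda-a_i)\le8A_i^2/\lambda$. We claim that
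$$
e^T\,\mathbb P_k[\mathsf E\cap\mathsf F]\lesssim1/L. \tag{17}
$$

Suppose first that $d<L^7$, so $T\le2$. Fix any $v\in\mathcal W_k$. On $\mathsf E\cap\mathsf F$, Step 2 forces $b_i\le|(\Phi v)_i|$ for some $i$. Since $\mathbb E|(\Phi v)_i|\le5\epsilon A_i$, this has $\mathbb P_k$-probability
$$
\lesssim\sum_i\epsilon A_i^3/\lambda\lesssim\epsilon L^2d\le1/L .
$$

Suppose now that $d\ge L^7$. Take $\rho_1=\rho_2=5\epsilon$ and $\beta=\epsilon\sqrt d/4$, which are admissible for $\mathcal W_k$ by (11). Let $V:=\sum_iV_i$, where
$$
V_i:=\mathbb E_h\big(5\epsilon(|\gamma_i|+|h|)-b_i\big)_+^2+a_i^21_{\{b_i=0\}} .
$$
Under $\mathbb P_k$ the $V_i$ are independent, with $0\le V_i\le2A_i^2$ and $\mathbb E_kV_i\lesssim\epsilon^3A_i^5/\lambda$. By (14),
$$
\mathbb E_ke^{V/32}\le\prod_i\big(1+e^{A_i^2/16}\,\mathbb E_kV_i\big)\le e^{C\epsilon^3L^2d}=e^{C\epsilon^2d/L}.
$$
Therefore $\mathbb P_k[V>\beta^2/16]\le e^{-c\epsilon^2d}$.

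If $V\le\beta^2/16$, then (9) holds, and $\|y\|\le\beta/4$ on $\mathsf F$. Lemma 5 is uniform in $y$, so it applies although $y$ depends on $\Phi$. With Step 2 we obtain
$$
\mathbb P_k[\mathsf E\cap\mathsf F]\le e^{-c\epsilon^2d}+2e^{-cd}.
$$
As $d\ge\epsilon^2d\ge LT/2$ and $T\ge1$, (17) follows.

**Step 4: return to the original law.** Define
$$
Z_i:=\frac1K\sum_{k=1}^K\prod_{j\le i}f_j(\theta_j^k),\qquad Z_0=1 .
$$
By (16), this is a positive martingale for the filtration $\mathcal F_i$ generated by $(\varphi_j,\xi_j')_{j\le i}$. Its last term $Z_m$ is the density of $\frac1K\sum_k\mathbb P_k$. Hence (17) gives
$$
\mathbb P[\mathsf E\cap\mathsf F]\le\mathbb P[Z_m<e^{-T}]+C/L. \tag{18}
$$

To bound the first term, we estimate the correlation between two candidates in one row. The non-constant Fourier coefficients of $f_i$ satisfy $|\hat f_i(j)|\le\mathbb E|f_i-1|\le2a_i/\lambda$. For $k\ne l$, (15) and (16) show that $\theta_i^k-\theta_i^l$ is congruent to a Gaussian variable with standard deviation at least $L^{40}$. Integrating first over $\xi_i'$, Parseval's identity gives
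$$
\big|\operatorname{Cov}\big(f_i(\theta_i^k),f_i(\theta_i^l)\big)\big|\le\frac{4a_i^2}{\lambda^2}\sum_{j\ne0}e^{-2\pi^2j^2L^{80}/\lambda^2}\le\frac{2a_i^2}{\lambda L^{40}},
$$
where the sum is bounded by the corresponding integral over $\mathbb R$. For $k=l$ we use $\operatorname{Var}f_i\le e^{J_i}-1$.

The ratio $Y_i:=Z_i/Z_{i-1}$ is a convex combination of the $f_i(\theta_i^k)$. Its weights are $\mathcal F_{i-1}$-measurable and at most $e^{S_{i-1}}/(KZ_{i-1})$. Therefore
$$
\operatorname{Var}(Y_i\mid\mathcal F_{i-1})\le\frac{2a_i^2}{\lambda L^{40}}+\frac{e^{S_i}-e^{S_{i-1}}}{KZ_{i-1}}. \tag{19}
$$
Moreover, $Y_i\ge\epsilon^3$ and $Y_i$ has conditional mean $1$. The inequality $-\log x\le(1-x)+(1-x)^2/x$ then gives
$$
\mathbb E[-\log Y_i\mid\mathcal F_{i-1}]\le\epsilon^{-3}\operatorname{Var}(Y_i\mid\mathcal F_{i-1}).
$$

Let $\tau$ be the first index with $Z_i<e^{-T}$, or $m$ if there is none. For $i\le\tau$ we have $Z_{i-1}\ge e^{-T}$, so the last terms in (19) are bounded by a telescoping sum. Using (14), the definition of $\mathsf R$ and $T\le2d$,
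$$
\mathbb E[-\log Z_\tau]\lesssim L^{30}\Big(dL^{-38}+\frac{e^{T+S_m}}K\Big)\le dL^{-8}+L^{30}e^{2d-\alpha Ld/2}\lesssim\frac TL
$$
for $L\ge C_\alpha$.

Since $\mathbb EZ_\tau=1$, the left side equals $\mathbb E[Z_\tau-1-\log Z_\tau]$. This integrand is non-negative. On $\{Z_m<e^{-T}\}$ it is at least $T-1+e^{-T}\ge T/3$. Markov's inequality gives $\mathbb P[Z_m<e^{-T}]\lesssim1/L$. With (18) and $L\ge C_\alpha$, this proves (13) and the lemma. ∎
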